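\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\rs}{{\upharpoonright}}

\title{Pruning the Chase Tree -- Existence of Irredundant\\
Universal Model Sets is $\Pi^1_4$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The branches of a chase tree for disjunctive existential rules yield a universal
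model set. We ask whether this set can be pruned to an \emph{irredundant} one,
from which no further member can be removed. This is always possible for finite
trees but can fail for infinite ones. We show that the existence of an
irredundant universal model set is $\Pi^1_4$-complete, already for a fixed rule
set with a single disjunctive rule. We also construct a knowledge base that has a
universal model if there are only countably many constructible reals, and that
otherwise has neither a countable nor an irredundant universal model set. Hence
ZFC, if consistent, does not decide whether this knowledge base has a universal
model. Both results follow from a representation theorem: up to equivalence,
every $\Sigma^1_1$ quasi-order on the reals is the homomorphism order of a
universal model set. On the positive side, we extend the ``alternative match''
criterion for cores to disjunctive rules, and we show that pruning always
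succeeds for a class of constant-free rules modelled on description logics.
\end{abstract}

\section{Introduction}

For disjunctive existential rules, the chase builds a tree with one child for
each disjunct of an applied rule. Every branch yields a model, and every model of
the knowledge base receives a homomorphism from one of these. The branches thus
form a \emph{universal model set} \cite{Bourhis,Gerlach}. If one member of this
set maps homomorphically into another, then the latter can be dropped. We ask
whether one can drop members until none is superfluous.

\begin{example}\label{ex:main}
Take the database $\{A(a)\}$ and the rules
\begin{align*}
A(x) &\to \exists z.\, N(x,z),\\
N(x,y) &\to \big(\exists z.\, E_0(y,z)\land N(x,z)\big)\lor
            \big(\exists z.\, E_1(y,z)\land N(x,z)\big).
\end{align*}
Each branch produces an infinite path of nulls, all linked to $a$ by $N$. The
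edge labels form a word $Y\in\{0,1\}^\omega$, and each word occurs. Call the
resulting model $U_Y$. Then $U_X$ maps into $U_Y$ exactly if $X$ is a suffix of
$Y$.

Let $Y$ be a word that is not ultimately periodic. A universal subset of the
chase result has to contain $U_X$ for infinitely many suffixes $X$ of $Y$. Each
of these is made superfluous by a later one, so no universal subset is
irredundant. The redundancy is invisible inside the individual models: the only
endomorphism of such a $U_X$ is the identity.
\end{example}

\subsection{Small Models and Small Model Sets}

Deutsch, Nash, and Remmel \cite{DNR} define universal model sets to be finite and
to have no superfluous members. Work on the infinite disjunctive chase drops both
requirements \cite{Alviano,Bourhis}. Finiteness clearly has to go. To our
knowledge, it has not been studied when the second requirement can be kept.

What has been studied is redundancy \emph{within} one model. Even without
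disjunction, there may be no universal model that is a core \cite{Stable}.
Kr\"otzsch \cite{Kroetzsch} shows that the restricted chase does yield a core if
it has no \emph{alternative matches}. Gerlach's Lean library \cite{Gerlach}
strengthens the conclusion to \emph{strong} cores. That library proves
universality for infinite chase trees of disjunctive rules, but proves the core
theorem for deterministic rules only. Our question is what the counterpart of a
core should be for the whole tree, and whether it exists.

\subsection{The Complexity of Infinite Chases}

Questions about infinite chases can lie beyond the arithmetical hierarchy.
Termination of the restricted chase is $\Pi^1_1$-complete \cite{Fairness}.
Problems at this level still have the same answer in all transitive models of set
theory.

The homomorphism order on countable structures has been studied in descriptive
set theory. Louveau and Rosendal \cite{LR} show that it is a complete analytic
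quasi-order. Friedman and Motto Ros \cite[Theorem~3.5]{FMR} show that every
analytic quasi-order is Borel equivalent to the homomorphism order on the
countable models of some \emph{infinitary} sentence. Their sentence defines
exactly the intended structures. Finitely many rules cannot do this, as they have
no means to exclude a model for containing too much. So a different construction
is needed here. Finkel \cite{Finkel} shows that topological properties of
languages of one-counter B\"uchi automata can be independent of ZFC. From his
work we borrow the idea of using a $\Pi^1_1$ set whose cardinality depends on the
model of set theory.

\subsection{Our Contribution -- The Limits of Pruning}

Section~\ref{sec:prelim} shows that the possibility of pruning depends neither on
the chase variant nor on the order of rule applications. We then obtain the
following results, in which models may be infinite.
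\begin{itemize}
\item A branch without alternative matches yields a strong core also for
disjunctive rules, and a similar criterion detects redundancy between branches.
For \emph{local} rules, a constant-free class defined below, pruning is always
possible (Section~\ref{sec:positive}).
\item Up to equivalence, every $\Sigma^1_1$ quasi-order on the reals is the
homomorphism order of a universal model set (Section~\ref{sec:represent}).
\item The existence of an irredundant universal model set is $\Pi^1_4$-complete,
even for a fixed rule set with one disjunctive rule (Section~\ref{sec:pi14}).
\item If ZFC is consistent, then for one knowledge base the existence of a
universal model is independent of ZFC. So is the existence of a countable or an
irredundant universal model set (Section~\ref{sec:zfc}).
\end{itemize}

\section{Chase Trees and Irredundant Sets}\label{sec:prelim}

We follow \cite{Gerlach}. A \emph{rule} has the form
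$B\to\bigvee_{i=1}^n\exists\vec z_i.\,H_i$, where $n\ge1$ and $B$ and the $H_i$
are conjunctions of function-free atoms. It is \emph{deterministic} if $n=1$ and
\emph{disjunctive} otherwise. Its \emph{frontier} consists of the variables that
occur in both body and head. A \emph{knowledge base} (KB) $\langle R,D\rangle$
consists of a finite rule set $R$ and a \emph{database} $D$, a finite set of
facts over constants.

Fact sets may use constants and countably many \emph{nulls}, among them all
Skolem terms. A \emph{model} is a fact set that contains $D$ and satisfies $R$. A
\emph{homomorphism} is a mapping of terms that fixes all constants and sends
facts to facts. It need not respect the structure of Skolem terms. We write
$F\to G$, and say that $F$ is \emph{below} $G$, if there is a homomorphism from
$F$ to $G$. Two fact sets are \emph{equivalent} if each is below the other.

A \emph{trigger} $\lambda$ is a rule with a substitution for its body variables.
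Its $i$-th \emph{output} $\out_i(\lambda)$ is the instantiated $H_i$, with
existential variables replaced by Skolem terms over the frontier. These are the
\emph{fresh terms} of the output. A \emph{chase tree} has root $D$. Each inner
node $F$ applies an active trigger $\lambda$ and has the children
$F\cup\out_i(\lambda)$. Along every branch (maximal path), each trigger must
eventually stay inactive. Every KB has a chase tree. Activity may be defined by
any obsolescence condition in the sense of \cite{Gerlach}, which includes the
Skolem and the restricted chase. We only use the following facts
\cite[Sections~3 and~4]{Gerlach}.
\begin{description}
\item[(C1)] If $\lambda$ is applied at $F$, then $F$ contains the instantiated
body of $\lambda$, but none of its outputs and none of their fresh terms.
\item[(C2)] The \emph{result} of a branch, the union of its nodes, is a model.
\end{description}
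The \emph{result of the tree} is the set of results of its branches.

\begin{definition}
A set $\U$ of models of a KB is a \emph{universal model set} if every model has a
member of $\U$ below it. It is \emph{irredundant} if no proper subset is a
universal model set. A model $U$ is \emph{universal} if $\{U\}$ is a universal
model set.
\end{definition}

The next lemma is the usual universality argument \cite[Section~5]{Gerlach},
started at an arbitrary node. For the root, it says that the result of a chase
tree is a universal model set.

\begin{lemma}\label{lem:extend}
Every homomorphism $h$ from a node $F$ of a chase tree to a model $M$ extends to
the result of some branch through $F$.
\end{lemma}

\begin{proof}
If $F$ is a leaf, we are done. Otherwise, $h$ maps the body of the trigger
applied at $F$ into $M$. So $M$ satisfies some disjunct $i$ under this mapping.
By (C1), we can extend $h$ to the $i$-th child by sending the fresh terms to the
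witnesses in $M$. Iterate and take the union.
\end{proof}

An element $x$ of a quasi-order is \emph{minimal} if it is below every element
that is below $x$. A model is \emph{hom-minimal} if it is minimal among all
models of the KB with respect to $\to$.

\begin{lemma}\label{lem:transfer}
Let $\U$ be a universal model set of a KB $K$.
\begin{enumerate}
\item[(a)] $\U$ is irredundant iff no member is below a different member.
\item[(b)] The following are equivalent:
(i) $K$ has an irredundant universal model set;
(ii) every model has a hom-minimal model below it;
(iii) every member of $\U$ has a minimal element of $(\U,\to)$ below it;
(iv) some subset of $\U$ is an irredundant universal model set.
\item[(c)] If $K$ has a universal model set of cardinality $\kappa$, then $\U$
contains one of cardinality at most $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A member can be removed exactly if some other member is below it.

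(b) A minimal element $U$ of a universal model set is hom-minimal. Indeed, given
a model $M\to U$, choose a member $U'\to M$. Then $U\to U'\to M$. Together with
(a), this shows that (i) implies (ii). Assume (ii) and let $U\in\U$. Choose a
hom-minimal $M\to U$ and a member $U'\to M$. Then $U'$ is equivalent to $M$ and
hence minimal, which gives (iii). Given (iii), choose one representative of each
equivalence class of minimal elements. By (a), this gives (iv), which implies
(i).

(c) Choose a member of $\U$ below each member of the given set.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:transfer}, either all chase trees of a KB can be pruned or none
can. The KB of Example~\ref{ex:main} therefore has no irredundant universal model
set at all. If such a set exists, it contains exactly one model from each
equivalence class of hom-minimal models. In this sense it is unique, as cores of
finite structures are.
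\end{remark}

\section{Alternative Matches and Local Rules}\label{sec:positive}

We begin with two situations in which an irredundant set exists. In the first,
the tree needs no pruning.

Consider a branch with result $U$. It has an \emph{alternative match}
\cite{Kroetzsch,Gerlach} if, for some output $\out_i(\lambda)$ added on the
branch, there is a homomorphism from $\out_i(\lambda)$ to $U$ that fixes the
frontier terms and under which some fresh term is not the image of a fresh term.
We say that the branch has an \emph{alternative disjunct} if one of its nodes has
a child that is not on the branch but is below $U$. A fact set is a \emph{strong
core} if all its endomorphisms are automorphisms.

\begin{proposition}\label{prop:alt}
Consider any chase tree of any KB.
\begin{enumerate}
\item[(a)] The result of a branch without alternative matches is a strong core.
\item[(b)] A branch has an alternative disjunct iff the result of some other
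branch is below its result.
\end{enumerate}
So if no branch has an alternative match or an alternative disjunct, the result
of the tree is an irredundant universal model set of strong cores.
\end{proposition}

Part (a) removes the determinism hypothesis from the theorem in
\cite[Section~6]{Gerlach}. The proof takes powers of an endomorphism, an idea
used there to show surjectivity.

\begin{proof}
(a) Let $F_0,F_1,\dots$ be the branch and $h$ an endomorphism of its result $U$.
We show that for each $n$, some power $h^k$ with $k\ge1$ fixes all terms of
$F_n$. This is clear for the database $F_0$. Suppose that $h^k$ fixes the terms
of $F_n$ and that $F_{n+1}=F_n\cup\out_i(\lambda)$. Then $h^k$ fixes the frontier
terms of $\lambda$. As it is not an alternative match, each of the finitely many
fresh terms is the image of a fresh term. So $h^k$ permutes them, and a further
power fixes them. All remaining terms of $F_{n+1}$ are constants or occur in
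$F_n$.

Thus any finitely many terms of $U$ are fixed by a common positive power of $h$.
It follows that $h$ is injective and surjective. Moreover, if $\alpha$ is a fact
over terms of $U$ with $h(\alpha)\in U$, then $\alpha=h^k(\alpha)\in U$ for a
suitable $k\ge1$.

(b) If the result of another branch is below $U$, restrict the homomorphism to
the first node of that branch that is not on the given one. The converse is
Lemma~\ref{lem:extend}. The final claim follows by Lemma~\ref{lem:transfer}(a).
\end{proof}

The second situation is syntactic. Call a rule \emph{local} if it has no
constants and is of one of the following two kinds.
\begin{enumerate}
\item It has exactly one frontier variable, and every existential variable is
connected to it by a chain of atoms of its disjunct, where consecutive atoms
share a variable.
\item It has no existential variables, and some body atom contains the frontier.
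\end{enumerate}
Examples are the description logic axioms $A(x)\to\exists y.\,P(x,y)\land B(y)$,
$P(x,y)\land A(y)\to B(x)$, $A(x)\to B(x)\lor C(x)$, and $P(x,y)\to Q(y,x)$.

\begin{theorem}\label{thm:local}
Every KB with only local rules has an irredundant universal model set.
\end{theorem}

\begin{proof}
Fix a chase tree and a branch with result $V$. A \emph{block} is the set of terms
of a database fact, or of an output of a rule of the first kind that is added on
this branch. By induction along the branch, the terms of each fact of $V$ lie in
one block. Each term lies in finitely many blocks. Indeed, by (C1) it is a fresh
term at most once, and the frontier term of an applied trigger of the first kind
at most once per rule. So each term of $V$ shares a fact with only finitely many
terms.

In each node $F$ of the tree, every term is connected to a database constant by a
chain of facts of $F$, again by induction. Hence there are only finitely many
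homomorphisms from $F$ to $V$. By K\"onig's lemma, the result of a branch is
below $V$ as soon as all its nodes are.

The branches form a compact space, whose basic open sets are the sets of branches
through a given node. We have just shown that the set ${\downarrow}V$ of branches
whose result is below $V$ is closed. It is also nonempty. If $V$ ranges over a
chain of branch results, the sets ${\downarrow}V$ are nested and so have a common
element. Thus every chain has a lower bound. Zorn's lemma now gives condition
(iii) of Lemma~\ref{lem:transfer}(b).
\end{proof}

Example~\ref{ex:main} shows that the theorem fails if the first kind may have two
frontier variables, even when all bodies are single atoms.

\section{Universal Model Sets Realize All $\Sigma^1_1$ Quasi-Orders}
\label{sec:represent}

A \emph{real} is an element of $2^\omega=\{0,1\}^\omega$. We fix a computable
pairing bijection and write $(a)_k$ for the $k$-th \emph{column} of a real $a$,
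where $(a)_k(n)=a(\langle k,n\rangle)$. A relation is $\Sigma^1_1$ if it has a
definition that consists of an existential quantifier over reals followed by an
arithmetical formula. The classes $\Sigma^1_n$ and $\Pi^1_n$ allow $n$
alternating such quantifiers, starting with $\exists$ and $\forall$,
respectively. All these classes are closed under $\land$, $\lor$, number
quantifiers, and substitution of arithmetical functions \cite{Moschovakis}.

Fact sets can be coded by reals, and the relation $\to$ between them is
$\Sigma^1_1$. The goal of this section is to show that every quasi-order of this
complexity occurs.

\begin{theorem}\label{thm:represent}
Let $(\preceq_e)_{e\in\N}$ be quasi-orders on $2^\omega$ such that $a\preceq_e b$
is a $\Sigma^1_1$ relation of $(e,a,b)$. There are a rule set $R$ with exactly
one disjunctive rule and a computable sequence of databases $D_e$ such that each
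$K_e=\langle R,D_e\rangle$ has a universal model set
$\{N_a\mid a\in2^\omega\}$ with
\[ N_a\to N_b \quad\text{iff}\quad a\preceq_e b. \]
\end{theorem}

The disjunctive rule will guess a real as the labelling of an infinite path.
Deterministic rules then add a path for every smaller real.

\begin{remark}\label{rem:obstacle}
Rules only see finite parts of a model, so they must add a finite path for every
\emph{attempt} to witness a $\Sigma^1_1$ relation. Most attempts fail. The
disjunctive rule would continue a failed attempt in an arbitrary way, and this
would spoil the order. We avoid this by coding reals so that finite changes do
not matter. An attempt can then always be completed by copying the rest of the
input, which yields a path with the same meaning as the input.
\end{remark}

\subsection{A Transducer That Never Gets Stuck}

Let $d(X)$ be the real with $d(X)(k)=1$ iff the column $(X)_k$ contains
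infinitely many ones. The map $d$ is arithmetical and surjective. If $X$ and $Z$
differ in finitely many positions, then $d(X)=d(Z)$.

A \emph{transducer} is a decidable set
$\Delta\subseteq\N\times\{0,1\}\times\{0,1\}\times\N$. It is \emph{total} if for
all $q$ and $i$ there are $j$ and $q'$ with $(q,i,j,q')\in\Delta$. A \emph{run}
from $s_0$ that reads $X$ and writes $Z$ is a sequence $s_0,s_1,\dots$ with
$(s_n,X(n),Z(n),s_{n+1})\in\Delta$ for all $n$.

\begin{lemma}\label{lem:transducer}
There are a total transducer $\Delta$ and a computable sequence of states $q_e$
such that some run from $q_e$ reads $X$ and writes $Z$ iff
$d(Z)\preceq_e d(X)$.
\end{lemma}

\begin{proof}
The relation $d(Z)\preceq_e d(X)$ is $\Sigma^1_1$ in $(e,X,Z)$. By Kleene's
normal form for such relations, there is a decidable set $C$ such that it holds
iff
\[ \exists W\in\N^\omega\ \forall n\ge1.\ (e,X\rs n,Z\rs n,W\rs n)\in C, \]
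where $\rs n$ denotes the prefix of length $n$. As states, computably identified
with $\N$, we take a symbol $\pr{copy}$ and all tuples $(e,x,z,w)$ in which
$x,z\in\{0,1\}^*$ and $w\in\N^*$ have the same length. The transitions are
\begin{itemize}
\item $\big((e,x,z,w),\,i,\,j,\,(e,xi,zj,wk)\big)$ whenever
$(e,xi,zj,wk)\in C$, and
\item $(q,i,i,\pr{copy})$ for every state $q$ and every bit $i$.
\end{itemize}
The second kind makes $\Delta$ total. Let
$q_e=(e,\varepsilon,\varepsilon,\varepsilon)$. Runs from $q_e$ that avoid
$\pr{copy}$ correspond exactly to the witnesses $W$. If a run enters
$\pr{copy}$, then $Z$ agrees with $X$ from there on. In this case $d(Z)=d(X)$,
and $d(Z)\preceq_e d(X)$ holds by reflexivity.
\end{proof}

\subsection{The Rules and Their Models}

With $m=q_e$ and distinct constants $c_0,\dots,c_m$, let
\[ D_e=\{\pr{Zero}(c_0),\ \pr{S}(c_0,c_1),\dots,\pr{S}(c_{m-1},c_m),\
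\pr{Init}(c_m),\ \pr{Open}(c_m)\}. \]
The rule set $R$ contains the following rules, for $i,j\in\{0,1\}$:
\begin{align}
\pr{Init}(q)&\to\exists v.\,\pr{Root}(v)\land\pr{Node}(v) \label{r:start}\\
\pr{Node}(v)&\to\textstyle\bigvee_{k\in\{0,1\}}\exists v'.\,
  \pr{E}_k(v,v')\land\pr{Node}(v') \label{r:guess}\\
\pr{Open}(q)&\to\exists q'.\,\pr{S}(q,q')\land\pr{Open}(q') \label{r:num}\\
\pr{Root}(u)\land\pr{Init}(q)&\to\exists v.\,
  \pr{Root}(v)\land\pr{Node}(v)\land\pr{Run}(u,q,v) \label{r:root}
\end{align}
\begin{multline}\label{r:step}
\pr{Run}(u,q,v)\land\pr{E}_i(u,u')\land\pr{T}_{ij}(q,q')\\
\to\exists v'.\,\pr{E}_j(v,v')\land\pr{Node}(v')\land\pr{Run}(u',q',v')
\end{multline}
A fact $\pr{Run}(u,q,v)$ says that the transducer is in state $q$ after reading a
path that ends in $u$ and writing a path that ends in $v$.

In addition, $R$ contains a Datalog program $\Pi$. On the natural numbers, with
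$\pr{Zero}$ and the successor relation $\pr{S}$, it derives $\pr{T}_{ij}(q,q')$
exactly if $(q,i,j,q')\in\Delta$. To obtain $\Pi$, take for each $i,j$ a counter
machine \cite{Minsky} that accepts these pairs $(q,q')$. Introduce a new
predicate for each instruction, whose arguments are the input and the current
counter values. Increments and decrements are expressed by $\pr{S}$-atoms in rule
bodies, and zero tests by $\pr{Zero}$-atoms. The accepting instruction derives
$\pr{T}_{ij}$. Note that $R$ does not depend on $e$.

Now fix $e$, and let $R^-$ consist of (\ref{r:num})--(\ref{r:step}) and $\Pi$.
These rules are deterministic. For a real $X$ and distinct nulls
$p_0,p_1,\dots$, let
\[ P_X=\{\pr{Root}(p_0)\}\cup
\{\pr{Node}(p_n),\ \pr{E}_{X(n)}(p_n,p_{n+1})\mid n\in\N\}. \]
Let $M_X$ be the oblivious chase of $D_e\cup P_X$ with $R^-$. That is, we proceed
in rounds and apply each match of a rule body exactly once, using new nulls for
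the existential variables. Then $M_X$ satisfies $R^-$. As in
Lemma~\ref{lem:extend}, every homomorphism from $D_e\cup P_X$ into a fact set
that satisfies $R^-$ extends to $M_X$.

A sequence of terms $v_0,v_1,\dots$ \emph{spells} a real $Z$ in a fact set $M$ if
$M$ contains $\pr{Root}(v_0)$, all $\pr{Node}(v_n)$, and all
$\pr{E}_{Z(n)}(v_n,v_{n+1})$. If there is such a sequence, we say that $M$ spells
$Z$.

\begin{lemma}\label{lem:models}
For all reals $X$ and $Z$, the following hold.
\begin{enumerate}
\item[(a)] Every model $M$ of $K_e$ spells some real, and $M$ spells $Z$ iff
$M_Z\to M$.
\item[(b)] $M_X$ is a model of $K_e$.
\item[(c)] $M_X$ spells $Z$ iff $d(Z)\preceq_e d(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (\ref{r:start}) and (\ref{r:guess}), $M$ spells some real. A sequence that
spells $Z$ in $M$ is the same as a homomorphism from $D_e\cup P_Z$ to $M$. Such a
homomorphism exists iff $M_Z\to M$.

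For (b) and (c), we first describe $M_X$. Rule (\ref{r:num}) extends
$c_0,\dots,c_m$ to one infinite $\pr{S}$-chain, and no other rule derives
$\pr{S}$-facts. We identify the elements of this chain with $\N$. Then
$\pr{Init}$ holds only for $q_e$, and $\pr{T}_{ij}(q,q')\in M_X$ iff
$(q,i,j,q')\in\Delta$.

Call $v$ a \emph{vertex} if $\pr{Node}(v)\in M_X$. All arguments of $\pr{Root}$
and of the edge predicates $\pr{E}_j$ are vertices. Each vertex $v$ other than
the $p_n$ is created by (\ref{r:root}) or (\ref{r:step}). These rules put only
the newly created null into the last position of $\pr{Run}$. So there is exactly
one fact of the form $\pr{Run}(u,q,v)$, and we let $\src(v)=u$ and $\st(v)=q$.
Here $u$ is a vertex that existed before $v$, and $q\in\N$. We can therefore give
each $p_n$ \emph{level} $0$, and every other vertex $v$ the level of $\src(v)$
plus one. Rules (\ref{r:root}) and (\ref{r:step}) directly give two invariants.
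\begin{description}
\item[(I1)] If $\pr{Root}(v)\in M_X$, then either $v=p_0$, or $v$ has positive
level, $\pr{Root}(\src(v))\in M_X$, and $\st(v)=q_e$.
\item[(I2)] If $\pr{E}_j(v,v')\in M_X\setminus P_X$, then $v$ and $v'$ have
positive level. Moreover, for some $i$, the fact $\pr{E}_i(\src(v),\src(v'))$ was
present in an earlier round and $(\st(v),i,j,\st(v'))\in\Delta$.
\end{description}
By (I2) and induction on the rounds, both ends of an edge have the same level.

(b) $M_X$ contains $D_e$ and satisfies $R^-$, and $p_0$ is a witness for
(\ref{r:start}). For (\ref{r:guess}), we show by induction on the level that each
vertex $v$ has an outgoing edge. This is clear for level $0$. Otherwise,
$\src(v)$ has an outgoing $\pr{E}_i$-edge for some $i$. Since $\Delta$ is total,
there is a transition $(\st(v),i,j,q')$. Then (\ref{r:step}) gives $v$ an
outgoing $\pr{E}_j$-edge.

(c) Suppose that $d(Z)\preceq_e d(X)$. By Lemma~\ref{lem:transducer}, there is a
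run $s_0,s_1,\dots$ from $q_e$ that reads $X$ and writes $Z$. Rule (\ref{r:root})
gives a root $v_0$ with $\pr{Run}(p_0,s_0,v_0)$. From $\pr{Run}(p_n,s_n,v_n)$,
rule (\ref{r:step}) gives a vertex $v_{n+1}$ with
$\pr{E}_{Z(n)}(v_n,v_{n+1})$ and $\pr{Run}(p_{n+1},s_{n+1},v_{n+1})$. The
sequence $v_0,v_1,\dots$ spells $Z$.

Conversely, let $v_0,v_1,\dots$ spell $Z$ in $M_X$. All $v_n$ have the same level
$\ell$, and we use induction on $\ell$. If $\ell=0$, then $v_n=p_n$ for all $n$
and $Z=X$. If $\ell>0$, let $Y(n)$ be a bit $i$ that (I2) provides for the fact
$\pr{E}_{Z(n)}(v_n,v_{n+1})$. By (I1) and (I2), the vertices $\src(v_n)$ spell
$Y$ at level $\ell-1$, and the states $\st(v_n)$ form a run from $q_e$ that reads
$Y$ and writes $Z$. Lemma~\ref{lem:transducer} and the induction hypothesis give
$d(Z)\preceq_e d(Y)\preceq_e d(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:represent}]
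By Lemma~\ref{lem:models}, the $M_X$ form a universal model set, and
$M_Z\to M_X$ iff $d(Z)\preceq_e d(X)$. For each real $a$, define $X_a$ by
$X_a(\langle k,n\rangle)=a(k)$ and let $N_a=M_{X_a}$. Since $d(X_a)=a$, the $N_a$
are ordered as required. They form a universal model set because each $M_X$ is
equivalent to $N_{d(X)}$.
\end{proof}

Call a set of reals \emph{coinitial} if every real has a member of the set below
it. Lemma~\ref{lem:transfer} turns our questions about $K_e$ into questions about
$\preceq_e$.

\begin{corollary}\label{cor:translate}
$K_e$ has an irredundant universal model set iff the $\preceq_e$-minimal reals
are coinitial. The least cardinality of a universal model set of $K_e$ is the
least cardinality of a $\preceq_e$-coinitial set.
\end{corollary}

\section{Prunability is $\Pi^1_4$-Complete}\label{sec:pi14}

We can now determine the complexity of our main question. Completeness is meant
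with respect to computable many-one reductions.

\begin{theorem}\label{thm:pi14}
The problem whether a KB has an irredundant universal model set is
$\Pi^1_4$-complete. It is $\Pi^1_4$-hard for a fixed rule set with one
disjunctive rule, when only the database is the input.
\end{theorem}

For hardness, we must express a statement $\forall a\exists b\forall c.\,\psi$,
where $\psi$ is $\Sigma^1_1$. The plan is to place each candidate $b$ below $a$,
and to make $b$ minimal iff no $c$ refutes it. A refuted candidate also needs a
minimal element below it, so we let it start over with a new candidate.

\begin{proof}
For membership, we use condition (ii) of Lemma~\ref{lem:transfer}(b). It says
that for every model $M$, there are a model $N$ and a homomorphism $N\to M$ such
that, for every model $N'$ and every homomorphism $N'\to N$, there is a
homomorphism $N\to N'$. Models and homomorphisms are coded by reals, and being a
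model or a homomorphism is arithmetical. So the condition is $\Pi^1_4$.

For hardness, let $A\subseteq\N$ be $\Pi^1_4$-complete. There is a $\Sigma^1_1$
relation $\psi$ with
\[ e\in A\quad\text{iff}\quad \forall a\,\exists b\,\forall c.\ \psi(e,a,b,c). \]
A \emph{dialogue} is a nonempty finite sequence of reals
$(a,b_1,c_1,b_2,c_2,\dots)$, which may end at any entry. We let the real
$1^n0Y$ code the dialogue $((Y)_0,\dots,(Y)_n)$, and $1^\omega$ the dialogue
$(1^\omega)$. Every dialogue has a code, and the prefix relation on dialogues is
arithmetical in the codes. So it suffices to define $\preceq_e$ on dialogues.

Fix $e$. The entry $c_i$ of a dialogue \emph{fails} if $\psi(e,a,b_i,c_i)$ holds.
A dialogue is \emph{clean} if none of its entries $c_i$ fails. Let $\cut(\tau)$
be the longest clean prefix of $\tau$, and define
\[ \sigma\preceq_e\tau\quad\text{iff}\quad
\cut(\tau)\text{ is a prefix of }\sigma. \]
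This holds iff $\tau$ is a prefix of $\sigma$, or $\tau$ has a failing entry
$c_i$ such that the part of $\tau$ before $c_i$ is a prefix of $\sigma$. The
relation $\psi$ occurs only positively in this description. Hence $\preceq_e$ is
$\Sigma^1_1$, uniformly in $e$.

As $\cut(\tau)$ is clean, it is a prefix of $\sigma$ iff it is a prefix of
$\cut(\sigma)$. So $\preceq_e$ is a quasi-order, every dialogue $\sigma$ is
equivalent to $\cut(\sigma)$, and among clean dialogues, those below $\tau$ are
the extensions of $\tau$. A clean dialogue is therefore minimal iff it has no
proper clean extension. If it ends in $a$ or in some $c_i$, then any real extends
it cleanly. If it ends in $b_i$, then it has a proper clean extension iff
$\psi(e,a,b_i,c)$ is false for some $c$. Thus the minimal clean dialogues are
those that end in some $b_i$ with $\forall c.\,\psi(e,a,b_i,c)$.

Suppose that $e\in A$, and consider a clean dialogue that starts with $a$ and is
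not minimal. If it ends in some $b_i$, first extend it cleanly by one entry. Then
append a real $b$ with $\forall c.\,\psi(e,a,b,c)$. The outcome is minimal and
below the given dialogue. So the minimal dialogues are coinitial.

If $e\notin A$, there is an $a$ for which no such $b$ exists. Then no minimal
dialogue is below $(a)$. By Theorem~\ref{thm:represent} and
Corollary~\ref{cor:translate}, $\langle R,D_e\rangle$ has an irredundant
universal model set iff $e\in A$.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:alt}, a branch is superfluous iff some finite node that
forks off from it maps into its result. So each single redundancy has a finite
witness. The difficulty lies in removing all redundancies at once without losing
universality.
\end{remark}

\section{A Universal Model That Depends on Set Theory}\label{sec:zfc}

In the best case, pruning leaves a single model. For deterministic rules this is
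always so. With one disjunctive rule, it can depend on the ambient set theory.

\begin{theorem}\label{thm:zfc}
There is a KB $K$ with one disjunctive rule for which ZFC proves the following.
\begin{enumerate}
\item If there are only countably many constructible reals, then $K$ has a
universal model.
\item Otherwise, $K$ has neither a countable nor an irredundant universal model
set.
\end{enumerate}
If ZFC is consistent, it therefore neither proves nor refutes that $K$ has a
universal model, a countable universal model set, or an irredundant one.
\end{theorem}

We derive this from a statement about arbitrary $\Sigma^1_2$ sets.

\begin{lemma}\label{lem:countable}
Let $S\subseteq\N\times2^\omega$ be $\Sigma^1_2$, and let
$S_e=\{x\mid(e,x)\in S\}$. There are a rule set $R$ with one disjunctive rule and
a computable sequence of databases $D_e$ such that $\langle R,D_e\rangle$ has a
universal model if $S_e$ is countable, and otherwise has neither a countable nor
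an irredundant universal model set.
\end{lemma}

\begin{proof}
Write $x\in S_e$ as $\exists y.\,Q(e,x,y)$ with $Q$ in $\Pi^1_1$. By the
Novikov--Kondo--Addison uniformization theorem \cite[4E.4]{Moschovakis}, we can
choose the $\Pi^1_1$ relation $Q$ so that there is at most one $y$ for each
$(e,x)$. Let $C_e$ be the set of reals obtained by interleaving the bits of $x$
and $y$, for all $x,y$ with $Q(e,x,y)$. Then $C_e$ is $\Pi^1_1$ uniformly in $e$
and has the same cardinality as $S_e$.

Let $\col(a)$ be the set of those columns of $a$ that lie in $C_e$. Define
$a\preceq_e b$ iff $\col(a)\supseteq\col(b)$. This quasi-order is $\Sigma^1_1$
uniformly in $e$, since it can be written as
\[ \forall n.\ \big((b)_n\notin C_e\ \lor\ \exists k.\,(a)_k=(b)_n\big). \]
The sets $\col(a)$ are exactly the countable subsets of $C_e$, except possibly
the empty one.

If $C_e$ is countable, then a real $a$ with $\col(a)=C_e$ is below all reals.
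Suppose that $C_e$ is uncountable. Then every $\col(a)$ can be enlarged, so no
real is minimal. Also, for any countable set $G$ of reals, some $x\in C_e$ is not
a column of any member of $G$. No member of $G$ is below a real that has $x$ as a
column, so $G$ is not coinitial. Now apply Theorem~\ref{thm:represent} and
Corollary~\ref{cor:translate}.
\end{proof}

We use the following classical facts about G\"odel's constructible universe $L$
\cite[Chapters~13, 15, and~25]{Jech}. The set of constructible reals is
$\Sigma^1_2$. It is well-ordered by a relation $\le_L$ whose order type is
$\omega_1^L$, the first ordinal that is uncountable in $L$. The relation ``$x$ is
constructible and the columns of $y$ enumerate $\{b\mid b\le_L x\}$'' is
$\Sigma^1_2$. Finally, if ZFC is consistent, then it is consistent with $V=L$. It
is then also consistent with $\omega_1^L$ being countable, as one sees by
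collapsing $\omega_1^L$ with forcing.

\begin{proof}[Proof of Theorem~\ref{thm:zfc}]
Apply Lemma~\ref{lem:countable} with every $S_e$ being the set of constructible
reals, and let $K=\langle R,D_0\rangle$. The construction of $K$ from the formula
defining $S$ is effective, and all our arguments take place in ZFC. Under $V=L$,
the second case of the theorem applies. If $\omega_1^L$ is countable, the first
case applies. A universal model forms a universal model set that is both
countable and irredundant.
\end{proof}

\begin{remark}
This independence is of a different kind from the one that undecidability
provides through G\"odel's incompleteness theorem. Passing to $L$ or to a forcing
extension changes no arithmetical truth, so $K$ entails the same conjunctive
queries in both cases. Both operations also preserve inaccessible cardinals,
since the collapse is a small forcing. It thus does not help to add the
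inaccessibles that Carneiro \cite{Carneiro} uses to interpret the type theory of
Lean, provided that they are consistent.
\end{remark}

The same lemma gives the exact complexity of having a universal model, but only
under a set-theoretic assumption.

\begin{proposition}\label{prop:sigma13}
The problem whether a KB has a universal model is in $\Sigma^1_3$. If all reals
are constructible, then it is $\Sigma^1_3$-complete, even for a fixed rule set
with one disjunctive rule.
\end{proposition}

\begin{proof}
The problem asks whether there is a model $U$ such that for every model $M$ there
is a homomorphism $U\to M$. This is $\Sigma^1_3$.

For hardness, let $A$ be $\Sigma^1_3$-complete, with $e\in A$ iff
$\exists b\,\forall c.\,\psi(e,b,c)$ for a $\Sigma^1_1$ relation $\psi$. Let
\[ S_e=\{x\mid \forall b\le_L x\ \exists c.\ \neg\psi(e,b,c)\}. \]
This set is $\Sigma^1_2$ uniformly in $e$: guess a real $y$ whose columns
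enumerate $\{b\mid b\le_L x\}$, and quantify over these columns. If $b$ witnesses
$e\in A$, then all members of $S_e$ precede $b$, so $S_e$ is countable. If
$e\notin A$, then $S_e=2^\omega$. Now apply Lemma~\ref{lem:countable}.
\end{proof}

\section{Concluding Remarks}

An irredundant universal model set is the natural counterpart of a core for a
whole chase tree. We have shown that (1) it exists in the absence of alternative
disjuncts and for all local rules, (2) its existence is $\Pi^1_4$-complete in
general, and (3) for a suitable KB, its existence and even that of a universal
model is not settled by ZFC, if ZFC is consistent.

Theorem~\ref{thm:represent} applies to other questions about the homomorphism
order as well. For instance, let reals code functions from $\N$ to $\N$, and put
$a$ below $b$ if $a$ eventually dominates $b$. By Corollary~\ref{cor:translate},
the smallest universal model set of the resulting KB has size $\mathfrak d$, the
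dominating number.

Two questions remain open. We do not know whether the hardness in
Proposition~\ref{prop:sigma13} holds without the assumption that all reals are
constructible. We also do not know whether the existence of an irredundant
universal model set is decidable for guarded rules. Example~\ref{ex:main} shows
that the answer can be negative for such rules, whereas our hardness proof uses
the unguarded rule (\ref{r:step}).

None of our proofs has been machine-checked. Proposition~\ref{prop:alt} uses only
notions that are close to those in the library of \cite{Gerlach}, and would be a
natural first candidate for formalization.

\end{document}
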